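# Emulating On- and Off-Policy Experiments with a Single A/B/n-Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Candidate policies can be compared by deploying them in an A/B/n-test, or by collecting data with a purpose-built logging policy. The standard estimators for these two settings were recently shown to coincide. This paper compares the experiments themselves, for any number of policies and for users with arbitrary, unknown, history-dependent behaviour.

We construct one adaptive A/B/n-test that competes with every other experiment, in every environment. Suppose some experiment estimates all treatment effects to within $\varepsilon$ from $n$ users, possibly with advance knowledge of the environment. Up to logarithmic factors and an arbitrarily small fixed relative loss in accuracy, our test needs $O((n+1)/\varepsilon)$ users. If the competitor is on-policy and a mild noise condition holds, it needs $O(n+1/\varepsilon)$. Neither bound depends on the horizon or on the number of contexts and actions. The factor $1/\varepsilon$ cannot be improved, even by experiments that may use any logging policy but do not know the environment.

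## 1 Introduction & Motivation

Traffic is the scarce resource in online experimentation, and the policies that compete for it are often close variants of one another. Jeunen [12] showed that the Difference-in-Means (DiM) estimator and regression adjustments such as CUPED [5] are off-policy estimators, in which the action is the choice of policy. That work argues that little separates on- from off-policy methods, and proposes exploiting policy overlap as the next step.

For two policies, overlap indeed reduces variance [13, 20]. A dedicated logging policy can reduce it further [6, 11]: with a single decision per user, the optimal logger dominates every traffic split [10]. Equivalent estimators therefore do not imply equivalent experiments. How much is lost by deploying only the candidates? And can the best use of their overlap be found without knowing how users behave?

We answer both questions for $K$ policies that interact with each user over many steps. A single test, which needs only the policies' action probabilities, has the following properties.

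1. **It emulates any off-policy experiment, at a factor $1/\varepsilon$ in users.** The competitor may know the environment, adapt, use any estimator, and even dictate the users' trajectories.
2. **It emulates any on-policy experiment, at a logarithmic factor** and an additive term of order $1/\varepsilon$. Under a noise condition met by sparse outcomes such as clicks and conversions, this holds instance by instance. Without that condition, it holds for every model of user behaviour, in the worst case over outcomes.
3. **Both occurrences of $1/\varepsilon$ are necessary.** This remains true if the test may use arbitrary logging policies.

Several lines of work are close to ours. Instance-dependent bounds for evaluating or comparing many policies exist for tabular Markov decision processes [3, 4, 18], where visitation probabilities can be estimated state by state. In our setting no history need ever occur twice. Wen [22] couples the policies' decisions so that they can share outcome queries.

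Learning from trajectories by deploying only the candidates is known as *mediator feedback* [17, 19]. Eldowa et al. [7] bound its regret by a $\chi^2$-capacity, with nearly matching lower bounds for particular policy families. The sample size that this capacity suggests can exceed ours by a factor $1/\varepsilon$ (Section 3.1).

That mixtures of the candidates can imitate the coverage of an arbitrary distribution is an idea from work on expert advice and coverability [1, 16, 23], and our first result builds on it. The closest formulation is the $L_1$-coverage of Amortila et al. [1], whose algorithms for unknown environments rely on a model or function class.

Our contribution is a finite-sample guarantee against *all* valid experiments on the given instance, with no model of the environment, together with its tightness. Two devices make this possible. One estimates the bias from clipping importance weights with small *relative* error. The other learns the best traffic split at a cost logarithmic in $K$.

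## 2 Methodology, Background & Notation

A user generates a trajectory $\tau=(x_1,a_1,\dots,x_H,a_H)$ of contexts and actions from countable sets, followed by an outcome $Y\in[0,1]$. A policy draws $a_t\sim\pi(\cdot|h_t)$, where $h_t=(x_1,a_1,\dots,x_t)$.

An *environment* has two parts. The *dynamics* $\mathsf P$ give the law of each context given the entire past. The *outcome law* $\nu$ gives a distribution $\nu_\tau$ for $Y$, with mean $r(\tau)$ and variance $\sigma^2_\nu(\tau)$. Both are arbitrary, and users are independent.

We are given policies $\pi_1,\dots,\pi_K$, where $K\ge2$ and $\pi_1$ is the control. Let $P_k$ be the law of $\tau$ under $\pi_k$, let $V(\pi_k)=\sum_\tau P_k(\tau)r(\tau)$, and put $D_k=P_k-P_1$. The estimands are the Average Treatment Effects

$$\Delta_k=V(\pi_k)-V(\pi_1)=\sum_\tau D_k(\tau)\,r(\tau).$$

We allow a fixed action-agnostic control variate $f(x_1)\in[0,1]$, possibly zero, and write $s_\nu(\tau)=\mathbb E[(Y-f(x_1))^2\mid\tau]\le1$. Throughout, $0/0=0$.

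### 2.1 On-Policy Experiments

An *on-policy experiment* assigns each user to one of the $K$ policies, based on earlier data and internal randomness. It stops after a possibly random number $N$ of users and reports estimates $\hat\Delta_k$.

A traffic split $q$ induces the trajectory law $Q=\sum_k q_kP_k$. The dynamics cancel from the corresponding importance weights [21]:

$$W_{k,t}=\frac{\prod_{u\le t}\pi_k(a_u|h_u)}{\sum_i q_i\prod_{u\le t}\pi_i(a_u|h_u)},\qquad W_{k,0}=1,\qquad W_k:=W_{k,H}=\frac{P_k(\tau)}{Q(\tau)}.$$

These weights are therefore observable, although $P_k$ and $Q$ are unknown. The average of $(W_k-W_1)(Y-f(x_1))$ is the pairwise Doubly Robust estimator with an action-agnostic reward model [12, 14].

### 2.2 Off-Policy Experiments and Validity

An *off-policy experiment* may choose any logging policy for each user. Our upper bounds also cover competitors that draw each trajectory from any distribution they like, as if they controlled the users.

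An experiment is **$(\varepsilon,\alpha)$-valid for $\mathsf P$** if, for every outcome law,

$$\Pr\Big(N<\infty,\ \max_k|\hat\Delta_k-\Delta_k|>\varepsilon\Big)\le\alpha .$$

A competitor may thus be built for the true dynamics, and tuned to stop quickly under the true outcome law. It is only required not to report wrong answers under other outcome laws.

## 3 Unifying Experimental Designs

Fix $\varepsilon\in(0,1/2]$, $\alpha\in(0,1/16]$ and a slack $\eta\in(0,1/100]$. Write

$$\Lambda=\log\frac1\alpha,\qquad L=\log\frac{K\log(e/\varepsilon)}{\alpha}.$$

The letter $C$ denotes absolute constants.

**Theorem 1.** *The on-policy test of Section 3.1 is $((1+20\eta)\varepsilon,\alpha)$-valid for all dynamics. Let $N$ be its number of users in an environment $(\mathsf P,\nu)$. Take any experiment that is $(\varepsilon,\alpha)$-valid for $\mathsf P$, and let $n$ be its expected number of users in $(\mathsf P,\nu')$, for any outcome law $\nu'$.*

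*(a) Whether that experiment is on- or off-policy,*

$$\mathbb E N\le C\eta^{-5}\,\frac{L}{\Lambda}\cdot\frac{n+\Lambda}{\varepsilon}.$$

*(b) If it is on-policy, and $s_\nu(\tau)\le\kappa\,\sigma^2_{\nu'}(\tau)$ for all $\tau$ and some $\kappa\ge1$, then*

$$\mathbb E N\le C\kappa\,\eta^{-5}\,\frac L\Lambda\Big(n+\frac{\Lambda}{\varepsilon}\Big).$$

The ratio $L/\Lambda$ is at most $2$ once $\alpha\le1/(K\log(e/\varepsilon))$. Three choices of $\nu'$ explain part (b).

- **The same instance.** With $\nu'=\nu$ we can take $\kappa=2$ whenever $(r-f)^2\le\sigma_\nu^2$ pointwise. By Cauchy–Schwarz, this holds with $f=0$ if $\Pr(Y=0\mid\tau)\ge1/2$ for all $\tau$.
- **The worst case for the given dynamics.** If $\nu'$ makes every outcome a fair coin, then $\kappa=4$ works for every $\nu$.
- **A noisier copy of any instance.** If $\nu'$ replaces the outcome by $f(x_1)$ with probability $1/2$, then $\sigma^2_{\nu'}=s_\nu/2-(r-f)^2/4\ge s_\nu/4$. Again $\kappa=4$ works for every $\nu$.

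**Theorem 2.** *For all $K\ge2$, $\varepsilon\le1/40$ and $\alpha\le1/16$, there are $K$ policies and a finite family of dynamics with $H=2$ such that the following hold.*

*(i) For each member, some experiment with logging policies is $(\varepsilon,\alpha)$-valid and uses at most $CK\log(K/\alpha)$ users.*

*(ii) For each member, every on-policy experiment that is $(2\varepsilon,\alpha)$-valid for it uses at least $K\Lambda/(1280\varepsilon)$ users in expectation, under fair-coin outcomes.*

*(iii) Every experiment with arbitrary logging policies that is $(2\varepsilon,\alpha)$-valid for all members obeys the same lower bound on some member.*

For $\alpha\le1/K$, the gap is of order $1/\varepsilon$. Realising this saving takes both off-policy logging and knowledge of the dynamics.

### 3.1 The Test

*Stopped weights.* Fix a clipping level $M\ge4/\eta^2$ and a split $q$ with full support and $q_1\ge1/3$, so that $W_{1,t}\le3$. Let $T_k$ be the first step at which $W_{k,t}>M$, or $\infty$ if there is none. Let $W_{k,t}(a)$ be the value $W_{k,t}$ would take if $a_t$ were $a$. For each user, compute

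$$Z_k=\sum_{t=1}^H\mathbb 1\{T_k\ge t\}\,W_{k,t-1}\sum_a\pi_k(a|h_t)\,\mathbb 1\{W_{k,t}(a)>M\},$$

$$R_k=\big(W_k\mathbb 1\{T_k>H\}-W_1\big)\big(Y-f(x_1)\big),$$

$$X_k=R_k+\big(\tfrac12-f(x_1)\big)Z_k,\qquad G_k=Z_k+R_k^2/M .$$

Here $Z_k$ estimates the probability that $\pi_k$ leaves the region covered by the experiment, without requiring any user to leave it. The estimate $X_k$ imputes the outcome $1/2$ on that event. The score $G_k$ controls both its bias and its variance.

To steer traffic, we also compute

$$\ell_k=W_k\mathbb 1\{W_k>\eta M\}+\frac{(W_k-W_1)^2(Y-f(x_1))^2}{M}\,\mathbb 1\{W_k\le\eta M\}.$$

*Stages.* For $j=1,2,\dots$, set

$$M=\frac{2^{j+1}}{\eta^2},\qquad \theta=\frac{\eta}{2M},\qquad L_j=\log\frac{8Kj^2}{\alpha},\qquad N_j=\Big\lceil\frac{2ML_j}{\eta^2\varepsilon}\Big\rceil .$$

Initialise two distributions $\rho$ and $\lambda$ over the policies to be uniform. For each of $N_j$ new users:

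1. Deploy a policy drawn from $q_k=\frac13(\mathbb 1\{k=1\}+\rho_k+\lambda_k)$.
2. Compute $X_k,G_k,\ell_k$ for every $k$, and $\ell=\sum_k\rho_k\ell_k$.
3. Update and renormalise:

$$\rho_k\leftarrow\rho_k\exp(\theta G_k),\qquad \lambda_k\leftarrow\lambda_k\exp\Big(\frac{\ell\,\min(W_k,M)}{3M}\Big).$$

A bar denotes an average over the stage. If $\max_k\bar G_k\le2(1+12\eta)\varepsilon$, stop and report $\hat\Delta_k=\bar X_k$. Otherwise, start the next stage.

Both updates are multiplicative weights [8]. With a finite action set $\mathcal A$, each user costs $O(KH|\mathcal A|)$ operations.

*A Note on the Two Distributions.* The distribution $\rho$ finds the policies that are poorly estimated. The distribution $\lambda$ finds the policies whose traffic would help them, and these may be different ones.

For example, let $H=1$ and $K\approx\varepsilon^{-2}$. The control always plays one action. Policies $2,\dots,K-1$ each deviate from it to a private action with probability $20\varepsilon$, and $\pi_K$ plays a uniformly random private action. Ignoring logarithms, DiM needs order $\varepsilon^{-4}$ users under fair-coin outcomes. The $\chi^2$-capacity is of order $\varepsilon K$, which suggests $\varepsilon^{-3}$ users.

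Splitting traffic equally between $\pi_1$ and $\pi_K$ gives weight differences with second moment $O(1)$ and range $O(1/\varepsilon)$. Order $\varepsilon^{-2}$ users then suffice, and by Theorem 1(b) our test attains this rate.

### 3.2 Every Valid Experiment Contains a Good Design

Consider the competitor in $(\mathsf P,\nu')$, with $n<\infty$. Let $nQ^\star(\tau)$ be its expected number of users with trajectory $\tau$, taking $Q^\star=P_1$ if $n=0$. If it is on-policy, then $Q^\star=\sum_i\lambda_i^\star P_i$ for some distribution $\lambda^\star$.

We use the standard change-of-measure inequality, which follows from Wald's identity and data processing (cf. [15, Lemma 1]). For another outcome law $\nu''$ and an event $F\subseteq\{N<\infty\}$ determined when the experiment stops,

$$n\sum_\tau Q^\star(\tau)\,\mathrm{KL}(\nu'_\tau\|\nu''_\tau)\ge\mathrm{kl}\big(\Pr\nolimits_{\nu'}(F),\Pr\nolimits_{\nu''}(F)\big).\tag{1}$$

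Here $\mathrm{kl}$ is the Bernoulli divergence. If the first probability is at least $1/2$ and the second at most $\alpha$, the right side is at least $\frac12\log\frac1{4\alpha}\ge\Lambda/4$.

**Lemma 1.** *Let $M^\star>8n\varepsilon/(\eta\Lambda)$ and $S_k=\{\tau:|D_k|>M^\star Q^\star\}$. For every $k$,*

$$\sum_{\tau\in S_k}|D_k|\le\frac{2\varepsilon}{1-\eta},\qquad \sum_{\tau\notin S_k}\frac{\sigma^2_{\nu'}D_k^2}{Q^\star}\le2\varepsilon M^\star .\tag{2}$$

*Proof.* Suppose two outcome laws $\nu^\pm$ have effects with $\Delta_k^+-\Delta_k^->2\varepsilon$. Every report is wrong for at least one of them. Under $\nu'$, one of these two error events thus has probability at least $1/2$, and (1) gives

$$\max_\pm\ n\sum_\tau Q^\star\,\mathrm{KL}(\nu'_\tau\|\nu_\tau^\pm)\ge\Lambda/4 .\tag{3}$$

Suppose that $c=\sum_{S_k}|D_k|>2\varepsilon/(1-\eta)$, and take $t\in(2\varepsilon/c,1-\eta]$. On $S_k$, let $\nu^+$ replace the outcome by $\mathbb 1\{D_k>0\}$ with probability $t$, and let $\nu^-$ do the same with $\mathbb 1\{D_k<0\}$. Elsewhere, keep $\nu'$.

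The effects differ by $tc>2\varepsilon$. The divergences on $S_k$ are at most $-\log(1-t)\le t/\eta$, and $Q^\star(S_k)\le c/M^\star$. Letting $t\downarrow2\varepsilon/c$ in (3) yields $M^\star\le8n\varepsilon/(\eta\Lambda)$, a contradiction.

Next, write the second sum in (2) as $vM^\star$, and suppose that $v>2\varepsilon$. Put $u=D_k/(M^\star Q^\star)$ off $S_k$ and $u=0$ on $S_k$, so that $|u|\le1$. With $r'$ the mean of $\nu'$ and $t\in(\varepsilon/v,1/2]$, define

$$\nu^\pm_\tau(dy)=\big(1\pm t\,u(\tau)(y-r'(\tau))\big)\,\nu'_\tau(dy).$$

The effects differ by $2tv>2\varepsilon$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, the divergences are at most $t^2u^2\sigma_{\nu'}^2$. Then (3) gives $nt^2v/M^\star\ge\Lambda/4$. Letting $t\downarrow\varepsilon/v$ yields $M^\star\le2n\varepsilon/\Lambda$, again a contradiction. ∎

### 3.3 Validity and Stopping

In the next lemma, expectations refer to one user, conditionally on all earlier users.

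**Lemma 2.** *For every $k$:*

*(i) $|\mathbb EX_k-\Delta_k|\le\frac12\mathbb EG_k$.*

*(ii) For integers $p\ge2$, we have $\mathbb EG_k^p\le p!\,(2M)^{p-1}\mathbb EG_k$ and $\mathbb E|X_k|^p\le\frac12p!\,(2M)^{p-1}\mathbb EG_k$.*

*(iii) $(1-2\eta)\,\mathbb EG_k\le\mathbb E\ell_k$, and $0\le\ell\le3$.*

*Proof.* Let $\mathcal E=\{T_k\le H\}$ and $z=P_k(\mathcal E)$. Let $\zeta_t$ be the $t$-th term of $Z_k$, which is a function of $h_t$.

(i) We have $W_{k,t-1}=P_k(h_t)/Q(h_t)$. For bounded $\phi$, it follows that $\mathbb E[\zeta_t\phi(x_1)]=\mathbb E_{P_k}[\mathbb 1\{T_k=t\}\phi(x_1)]$. In particular, $\mathbb EZ_k=z\le\mathbb EG_k$. Since $f(x_1)$ has the same mean under all policies,

$$\mathbb EX_k=\Delta_k+\mathbb E_{P_k}\big[\mathbb 1_{\mathcal E}\,(\tfrac12-r)\big].$$

The last term is at most $z/2$ in absolute value.

(ii) The same change of measure gives

$$\mathbb E\Big[\sum_{u=t}^H\zeta_u\,\Big|\,h_t\Big]=\mathbb 1\{T_k\ge t\}\,W_{k,t-1}\,P_k(\mathcal E\mid h_t)\le M .$$

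We now use Garsia's argument [9]. Suppose non-negative adapted terms $\zeta_u$ have tails $\Gamma_t=\sum_{u\ge t}\zeta_u$ with $\mathbb E_t\Gamma_t\le B$, where $\mathbb E_t$ conditions on step $t$. Telescoping gives $\Gamma_t^p\le p\sum_{u\ge t}\zeta_u\Gamma_u^{p-1}$. Induction on $p$ then gives $\mathbb E_t\Gamma_t^p\le p!\,B^{p-1}\mathbb E_t\Gamma_t$.

This applies to $Z_k$ with $B=M$. Since $|R_k|\le M$, appending the final term $R_k^2/M$ shows that it applies to $G_k$ with $B=2M$. Finally,

$$\mathbb E|X_k|^p\le2^{p-1}\mathbb E|R_k|^p+\tfrac12\mathbb EZ_k^p\le(2M)^{p-1}\mathbb E[R_k^2/M]+\tfrac12p!\,M^{p-1}\mathbb EZ_k ,$$

which implies the second bound.

(iii) By the definition of $T_k$, we have $Q(\mathcal E)\le z/M$. With $\mathcal O=\{W_k>\eta M\}$, it follows that

$$z\le P_k(\mathcal E\cap\mathcal O)+\eta M\,Q(\mathcal E)\le P_k(\mathcal E\cap\mathcal O)+\eta z .$$

We split $\mathbb E[R_k^2/M]$ into three parts.

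- On $\mathcal E$, we have $|R_k|\le3$, which contributes at most $9z/M^2\le\eta z$.
- On $\mathcal O\setminus\mathcal E$, we have $W_1\le W_k\le M$. Hence $R_k^2/M\le W_k$, which contributes at most $P_k(\mathcal O\setminus\mathcal E)$.
- Elsewhere, $R_k^2/M=\ell_k$.

Since $P_k(\mathcal O)=\mathbb E[\ell_k\mathbb 1_{\mathcal O}]$, adding up gives $\mathbb EG_k\le\mathbb E\ell_k+2\eta z\le\mathbb E\ell_k+2\eta\,\mathbb EG_k$.

For the last claim, $\ell_k\le W_k+W_1$, and $\sum_k\rho_kW_k+W_1\le3\sum_kq_kW_k=3$. ∎

*Concentration.* Let $\xi$ be one of the $G_k$, or any variable in $[0,3]$. Expanding the exponentials, and using Lemma 2(ii) with $2M\theta=\eta$, gives

$$\mathbb Ee^{\theta\xi}\le e^{\theta\mathbb E\xi/(1-\eta)},\qquad \mathbb Ee^{-\theta\xi}\le e^{-\theta(1-\eta)\mathbb E\xi},\qquad \mathbb Ee^{\pm\theta X_k}\le e^{\pm\theta\mathbb EX_k+\theta\eta\,\mathbb EG_k}.$$

Write $\langle\xi\rangle$ for the stage average of the conditional expectations of $\xi$. We apply Markov's inequality to the resulting supermartingales, noting that $L_j/(\theta N_j)\le\eta\varepsilon$. Given the earlier stages, each single inequality below holds with probability at least $1-e^{-L_j}$:

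$$\bar\xi\le\frac{\langle\xi\rangle}{1-\eta}+\eta\varepsilon,\qquad(1-\eta)\langle\xi\rangle\le\bar\xi+\eta\varepsilon,\tag{4}$$

$$\pm\big(\bar X_k-\langle X_k\rangle\big)\le\eta\langle G_k\rangle+\eta\varepsilon,\tag{5}$$

$$\max_k\bar G_k\le\frac{\langle\sum_k\rho_kG_k\rangle}{1-\eta}+2\eta\varepsilon .\tag{6}$$

For (6), use the potential $\sum_k\exp(\theta\sum_{\text{users}}G_k)$. It starts at $K\le e^{L_j}$, and each user multiplies it by $\sum_k\rho_ke^{\theta G_k}$.

*Validity.* We need (5) and the second inequality of (4) for $G_k$, for all $k$ and all stages. These fail with total probability at most $\sum_j3Ke^{-L_j}\le\alpha$. When they hold and the test stops, $\langle G_k\rangle\le(2+25\eta)\varepsilon/(1-\eta)$. Lemma 2(i) then gives

$$|\bar X_k-\Delta_k|\le\big(\tfrac12+\eta\big)\frac{(2+25\eta)\varepsilon}{1-\eta}+\eta\varepsilon\le(1+20\eta)\varepsilon .$$

This proves the first claim of Theorem 1.

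*Stopping.* Suppose that (6) holds and that

$$(1-2\eta)\langle\ell\rangle\le2(1+5\eta)\varepsilon .\tag{7}$$

By Lemma 2(iii),

$$\max_k\bar G_k\le2\varepsilon\Big(\frac{1+5\eta}{1-5\eta}+\eta\Big)\le2(1+12\eta)\varepsilon,$$

so the test stops. It remains to find how large $M$ must be for (7) to hold.

### 3.4 Emulating Off-Policy Experiments

Let $g_k(\tau)=Q(\tau)\,\mathbb E[\ell_k\mid\tau]$, so that $\mathbb E\ell=\sum_k\rho_k\sum_\tau g_k$. Trajectories with $Q=0$ have $P_k=0$ for all $k$, and we ignore them.

If $P_k>\eta MQ$, then $g_k=P_k$. In that case $P_1\le3Q\le\eta P_k$, so $D_k\ge(1-\eta)P_k$. Otherwise, $|D_k|\le\eta MQ$ and $g_k=s_\nu D_k^2/(MQ)$. In both cases,

$$g_k\le\frac{|D_k|}{1-\eta},\qquad g_k\le\frac{2D_k^2}{\eta MQ},\qquad\text{and}\quad g_k=\frac{s_\nu D_k^2}{MQ}\ \text{ if }\ |D_k|\le\frac{\eta MQ}2 .\tag{8}$$

Combine the first bound with (2), and the second with $\sum_k\rho_k|D_k|\le3Q$. This gives

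$$\sum_{\tau\in S_k}g_k\le2(1+3\eta)\varepsilon,\qquad\sum_k\rho_k\,g_k(\tau)\,\mathbb 1\{\tau\notin S_k\}\le\frac{6M^\star}{\eta M}\,Q^\star(\tau).\tag{9}$$

Therefore $\mathbb E\ell\le2(1+3\eta)\varepsilon+6M^\star/(\eta M)$ for every user, and

$$\text{(7) holds whenever }M\ge\frac{6M^\star}{\eta^2\varepsilon}.\tag{10}$$

*Counting users.* The derivation of (10) used only the first inequality in (2). That inequality also holds for the uniform mixture of the $P_k$ with $M^\star=K$, because every $S_k$ is then empty. So (7) always holds once $M\ge6K/(\eta^2\varepsilon)$.

Suppose now that every stage with $M\ge M^\dagger$ stops with conditional probability at least $3/4$, where $M^\dagger\ge4/\eta^2$. Let $j^\star$ be the first stage with $M\ge\min\{M^\dagger,6K/(\eta^2\varepsilon)\}$. Then $j^\star\le\log_2(6K/\varepsilon)$, so $L_{j^\star}\le CL$. Also, $L_{j^\star+i}\le L_{j^\star}+2\log(1+i)$. Hence

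$$\mathbb EN\le\sum_{j\le j^\star}N_j+\sum_{i\ge1}4^{-i}N_{j^\star+i}\le\frac{CM^\dagger L}{\eta^2\varepsilon}.\tag{11}$$

*Proof of Theorem 1(a).* Apply Lemma 1 with $M^\star=\varepsilon(1+8n/\Lambda)/\eta$. By (6) and (10), we can take $M^\dagger=6(1+8n/\Lambda)/\eta^3$ in (11). ∎

### 3.5 Emulating On-Policy Experiments

To remove the factor $1/\varepsilon$, the distribution $\lambda$ must learn to compete with $\lambda^\star$. Its gains involve weights that can be very large, and we have clipped them at $M$. Clipping loses little because every policy that the competitor deploys is also one that it must evaluate. By Lemma 1, none of them can put much mass where it greatly exceeds $Q^\star+P_1$.

*Proof of Theorem 1(b).* Apply Lemma 1 with $M^\star=(1+8n\varepsilon/\Lambda)/\eta$, and consider a stage with

$$M\ge M^\dagger:=36\kappa M^\star/\eta^2 .$$

*Step 1: large ratios have little mass.* Let $B_i=\{P_i>M^\star(Q^\star+P_1)\}$. Since $M^\star\ge1/\eta$, we have $B_i\subseteq S_i$ and $P_i\le D_i/(1-\eta)$ on $B_i$. By (2), $P_i(B_i)\le3\varepsilon$. Define

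$$Q^B=\sum_i\lambda_i^\star P_i\mathbb 1_{B_i},\qquad\mathcal B=\{Q^B>Q^\star/2\}.$$

Then $Q^\star(\mathcal B)\le6\varepsilon$. For the current user, define the under-served trajectories as

$$\mathcal U=\{\tau\notin\mathcal B:\ Q^\star\ge12Q/\eta\}.$$

This set is determined by the earlier users.

*Step 2: the loss outside $\mathcal U$ is small.* We split $\sum_k\rho_k\sum_{\tau\notin\mathcal U}g_k$ into three parts.

- Trajectories in $S_k$ contribute at most $2(1+3\eta)\varepsilon$, by (9).
- Trajectories in $\mathcal B\setminus S_k$ contribute at most $36\varepsilon M^\star/(\eta M)\le\eta\varepsilon$, by (9) and Step 1.
- On the rest, $Q^\star<12Q/\eta$, so $|D_k|\le M^\star Q^\star\le\eta MQ/2$. By (8), $g_k\le12\kappa\sigma^2_{\nu'}D_k^2/(\eta MQ^\star)$. By (2), these trajectories contribute at most $24\kappa\varepsilon M^\star/(\eta M)\le\eta\varepsilon$.

Thus

$$\langle\ell\mathbb 1_{\mathcal U^c}\rangle\le2(1+4\eta)\varepsilon .\tag{12}$$

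*Step 3: the loss inside $\mathcal U$ is a small share of the total.* Take $\tau\in\mathcal U$, where $P_1\le3Q\le Q^\star$. If $\tau\notin B_i$, then $P_i\le2M^\star Q^\star$. The number $12P_i/(\eta Q^\star)$ is then at most $M$, and it is at most $W_i$ by the definition of $\mathcal U$. Hence

$$\sum_i\lambda_i^\star\min(W_i,M)\ge\frac{12}\eta\cdot\frac{Q^\star-Q^B}{Q^\star}\ge\frac6\eta\qquad\text{on }\mathcal U .\tag{13}$$

The gains $b_i=\ell\min(W_i,M)/(3M)$ lie in $[0,1]$, so $e^{b_i}\le1+2b_i$. Moreover, $\sum_i\lambda_ib_i\le\ell/M$, because $\sum_i\lambda_iW_i\le3$. Using (13) and then the potential $\sum_i\exp(\sum_{\text{users}}b_i)$, we obtain

$$\frac2{\eta M}\sum_{\text{users}}\ell\mathbb 1_{\mathcal U}\ \le\ \max_i\sum_{\text{users}}b_i\ \le\ \log K+\frac2M\sum_{\text{users}}\ell .$$

By the choice of $N_j$, this gives $\overline{\ell\mathbb 1_{\mathcal U}}\le\eta\bar\ell+\eta^3\varepsilon/4$.

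Apply the first inequality of (4) to $\ell$, and the second to $\ell\mathbb 1_{\mathcal U}$. With probability at least $1-2e^{-L_j}$,

$$\langle\ell\mathbb 1_{\mathcal U}\rangle\le2\eta\langle\ell\rangle+2\eta\varepsilon .$$

Adding (12) gives (7). The stage therefore stops with probability at least $1-3e^{-L_j}\ge3/4$, and (11) completes the proof. ∎

*A Note on Choosing the Best Policy.* Practitioners may only want to select a good policy. In the worst case over outcomes, this is essentially no cheaper than estimating all effects.

**Corollary 3.** *Suppose an experiment for $\mathsf P$ selects an $\varepsilon/2$-optimal policy with probability at least $1-\alpha$, under every outcome law. Let $n$ be its expected number of users under fair-coin outcomes. Then the bound of Theorem 1(a) holds for every $\nu$. If the experiment is on-policy, the bound of Theorem 1(b) holds with $\kappa=4$. Our test's selection $\arg\max_k\hat\Delta_k$ is $2(1+20\eta)\varepsilon$-optimal with probability at least $1-\alpha$.*

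*Proof.* Lemma 1 needs only that no report is correct under both $\nu^+$ and $\nu^-$. For fair coins, both constructions in its proof satisfy $r^++r^-=1$, so $\Delta_k^+>\varepsilon$. If $\pi_i$ were $\varepsilon/2$-optimal under both, then

$$1=V^+(\pi_i)+V^-(\pi_i)\ge V^+(\pi_k)+V^-(\pi_1)-\varepsilon=1+\Delta_k^+-\varepsilon>1 .$$

The last claim follows from validity. ∎

### 3.6 The Remaining Gap Is Necessary

*Proof of Theorem 2.* Let $d=\lfloor1/(20\varepsilon)\rfloor\ge2$, so that $20\varepsilon\le1/d\le40\varepsilon$. Let $J=\lceil d^2K\Lambda\rceil$.

The dynamics are indexed by a key $\psi:[J]\to[d]$. The first context is uniform on $[J]$, and $x_2=\mathbb 1\{a_1=\psi(x_1)\}$. We call $x_2=1$ a *hit*. All policies draw $a_1$ uniformly from $[d]$. After a hit, $\pi_k$ plays $a_2=k$, and otherwise all policies play $a_2=1$.

Let $\mu_k$ be the mean outcome after a hit followed by action $k$, averaged over $x_1$. Then $\Delta_k=(\mu_k-\mu_1)/d$.

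(i) A logger that knows $\psi$ always hits. Give each second action $\lceil3200\log(2K/\alpha)\rceil$ users. By Hoeffding's inequality, all $\mu_k$ are estimated to within $1/80$ with probability at least $1-\alpha$. All effects are then accurate to $1/(40d)\le\varepsilon$.

(iii) Let $\bar n$ be the largest expected number of users over the keys, under fair coins. We may assume it is finite. Put $n_0=\lceil4\bar n\rceil$. For each key and each $k\ge2$, the event

$$F_k=\{N\le n_0,\ |\hat\Delta_k|\le2\varepsilon\}$$

has probability at least $3/4-\alpha\ge1/2$.

Change the outcome law after a hit followed by action $k$ to Bernoulli$(3/4)$. Then $\Delta_k=1/(4d)\ge5\varepsilon$, so $F_k$ has probability at most $\alpha$. Apply (1) to the experiment truncated at $n_0$ users. Since $\mathrm{kl}(1/2,3/4)\le1/4$, the expected number of such hits is at least $\Lambda$.

Now draw the key uniformly at random. A user whose first context is new produces a hit with probability $1/d$, whatever the logger does. The expected number of repeated first contexts is at most $n_0^2/J$. Summing over $k$,

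$$(K-1)\Lambda\le\frac{n_0}d+\frac{n_0^2}J .$$

If $n_0\le dK\Lambda$, the right side is at most $2n_0/d$. So in every case $n_0\ge dK\Lambda/4>2$, and $\bar n\ge n_0/8\ge K\Lambda/(1280\varepsilon)$.

(ii) On-policy, every user produces a hit with probability $1/d$, even when the key is known. The preceding argument therefore applies to each key separately. ∎

*A Note on the Additive Term.* The term $\Lambda/\varepsilon$ in Theorem 1(b) is the cost of not knowing the dynamics. Let $H=1$, and let two deterministic policies disagree on a single context that never occurs. A competitor that knows this needs no users.

A test that is $(2\varepsilon,\alpha)$-valid for all dynamics must allow for that context having probability $3\varepsilon$, with an effect of $\pm3\varepsilon$. For $\varepsilon\le1/12$, each user contributes a divergence of $-\log(1-3\varepsilon)\le4\varepsilon$ against either alternative. The argument for (3) then shows that the test needs at least $\Lambda/(16\varepsilon)$ users in expectation.

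## 4 Conclusions & Outlook

We have carried the comparison of on- and off-policy methods from estimators over to entire experiments. One A/B/n-test exploits policy overlap nearly as well as any on-policy experiment designed with knowledge of the environment. It also comes within a factor $1/\varepsilon$ of every off-policy experiment, up to logarithms. Without knowledge of the dynamics, no logging scheme can guarantee a smaller order of loss.

The results assume known action probabilities, independent users and bounded outcomes. Competitors must be valid for all outcome laws, so methods that rely on Markovian or parametric rewards fall outside the comparison. The constants are large and untuned, and we have not evaluated the test empirically.

Two questions remain open. The first is whether action-aware reward models can weaken the noise condition needed for instance-wise optimality. The second is whether a similar guarantee holds when clearly inferior policies need only be evaluated coarsely.

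## References

[1] P. Amortila, D. J. Foster and A. Krishnamurthy. Scalable Online Exploration via Coverability. *ICML*, 2024. arXiv:2403.06571.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The Nonstochastic Multiarmed Bandit Problem. *SIAM Journal on Computing* 32, 2002. (Introduces the EXP4 algorithm analysed in [7, 16].)

[3] Y. Chen, A. Pacchiano and I. Ch. Paschalidis. Multiple-policy Evaluation via Density Estimation. arXiv:2404.00195, 2024.

[4] C. Dann, M. Ghavamzadeh and T. V. Marinov. Multiple-policy High-confidence Policy Evaluation. *AISTATS*, 2023.

[5] A. Deng, Y. Xu, R. Kohavi and T. Walker. Improving the Sensitivity of Online Controlled Experiments by Utilizing Pre-Experiment Data. *WSDM*, 2013.

[6] C. Douglas, J. Persson and F. Provost. Logging Policy Design for Off-Policy Evaluation. arXiv:2605.15108, 2026.

[7] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli and M. Restelli. Information Capacity Regret Bounds for Bandits with Mediator Feedback. arXiv:2402.10282, 2024.

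[8] Y. Freund and R. E. Schapire. Adaptive Game Playing Using Multiplicative Weights. *Games and Economic Behavior* 29, 1999.

[9] A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

[10] S. Gupta and S. Maji. Variance-Optimal Counterfactual Policy Design for Sample-Efficient Online A/B Testing. arXiv:2611.24757, 2026.

[11] J. P. Hanna, P. S. Thomas, P. Stone and S. Niekum. Data-Efficient Policy Evaluation Through Behavior Policy Search. *ICML*, 2017.

[12] O. Jeunen. Unifying On- and Off-Policy Variance Reduction Methods. arXiv:2603.08370, 2026.

[13] O. Jeunen. Accelerating A/B-Tests with Counterfactual Estimation: Reducing Variance through Policy Overlap. arXiv:2607.14604, 2026.

[14] O. Jeunen and A. Ustimenko. Δ-OPE: Off-Policy Estimation with Pairs of Policies. *RecSys*, 2024.

[15] E. Kaufmann, O. Cappé and A. Garivier. On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models. *JMLR* 17, 2016.

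[16] H. B. McMahan and M. Streeter. Tighter Bounds for Multi-Armed Bandits with Expert Advice. *COLT*, 2009.

[17] A. M. Metelli, M. Papini, P. D'Oro and M. Restelli. Policy Optimization as Online Learning with Mediator Feedback. *AAAI*, 2021. arXiv:2012.08225.

[18] A. Narang, A. Wagenmaker, L. Ratliff and K. Jamieson. Sample Complexity Reduction via Policy Difference Estimation in Tabular Reinforcement Learning. arXiv:2406.06856, 2024.

[19] R. Poiani, A. M. Metelli and M. Restelli. Pure Exploration under Mediators' Feedback. arXiv:2308.15552, 2023.

[20] O. Sakhi, A. Gilotte and D. Rohde. Exploiting Similarities in A/B Testing with Off-Policy Estimation. arXiv:2506.10677, 2025.

[21] E. Veach and L. J. Guibas. Optimally Combining Sampling Techniques for Monte Carlo Rendering. *SIGGRAPH*, 1995.

[22] Y. Wen. Fast A/B/n Testing: Exact Multi-Policy Comparison via Tree-Coupled Feedback Sharing. arXiv:2608.12831, 2026.

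[23] T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. M. Kakade. The Role of Coverage in Online Reinforcement Learning. *ICLR*, 2023.
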